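\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[headings]{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\CC{\mathcal C}
\def\s{\sigma}
\def\e{\varepsilon}
\def\bt{\boldsymbol\theta}
\def\le{\leqslant}
\def\ge{\geqslant}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Capacity of networks with sparse connectivity]{Capacity of one-layer neural networks with sparse connectivity under worst-case initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many random inputs in $\R^d$ a wide one-layer leaky ReLU network can fit by stochastic gradient descent when the labels and, up to a sign condition, the initialization are arbitrary. The answer is $d$ under full connectivity, and $d^2/2+O(d\log d)$ after Erd\H{o}s-R\'enyi pruning with any parameter $0<p<1$.
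\end{abstract}

\maketitle

\section{Introduction}
Wide neural networks can fit arbitrary labels when stochastic gradient descent (SGD) is started from suitable random weights~\cite{daniely}. Under full connectivity, the choice of these weights matters. All hidden neurons may point in nearly the same direction, and then a piecewise linear network with $d$ input nodes has only $d$ effective degrees of freedom, whatever its width. Hirsch, Neumann and Schmidt~\cite{hns}, motivated by~\cite{mocanu}, proved a law of large numbers for networks in which each neuron sees only a fixed subset of the input nodes. In their model, neurons with different subsets are confined to different subspaces, so that such a collapse is restricted. This suggests the following question. \emph{How many training samples can a sparse network fit by virtue of its connectivity alone, wherever the training starts?}

We answer this question for the leaky ReLU and $n$ random inputs. For Erd\H{o}s-R\'enyi pruning in the scaling of~\cite{hns}, the threshold is $n\sim d^2/2$. Hence, removing an arbitrarily small fraction of the connections raises the capacity from linear to quadratic. At finite width, for $d\log d\ll n\ll d^2$, already $O(n)$ connections exclude all bad local minima with the given output signs, including the non-differentiable ones, and make SGD converge exponentially in the limit of small steps.

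The closest earlier results concern the rank of the Jacobian of fully connected networks. Soudry and Carmon~\cite{soudry} obtain full rank in every activation region after multiplying the activation by independent noise for each pair of neuron and sample, and they ask for other sufficient conditions. Without such noise, Karhadkar et al.~\cite{karhadkar} obtain it for most activation patterns. Here, there is no such noise and all regions are covered. For the quadratic activation, where the output is linear in a symmetric matrix, perturbed gradient descent fits order $d^2$ samples~\cite{ge}. The idea that constraining the neurons can improve the landscape appears in~\cite{feizi}, where they are confined to lines. For wide sparse networks, \cite{lin} excludes spurious valleys, which still allows for bad local minima. Finally, the general optimality theorems for noiseless mean-field training~\cite{chizat,petit} require a widely spread initial distribution and assume that the dynamics converges, whereas the exponential rate obtained for shallow networks in~\cite{chen} requires $n\le d$.

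Section~\ref{sec:main} contains the model and the main results, and Section~\ref{sec:ex} illustrates them for networks of bounded mean degree. In Section~\ref{sec:outline}, we reduce the proofs to three steps. We bound the number of neurons that can be stationary at the same time (Section~\ref{sec:blind}), show that the remaining ones decrease the loss (Section~\ref{sec:descent}), and construct traps above the threshold (Section~\ref{sec:traps}).

\section{Definitions and main results}\label{sec:main}
Fix $d\ge3$ and $0<\beta<1$, and let $\s(s)=\max\{s,\beta s\}$. We put $\partial\s(0)=[\beta,1]$ and $\partial\s(s)=\{\s'(s)\}$ for $s\ne0$, and we fix any value $\s'(0)\in[\beta,1]$. A \emph{mask} is a set $\xi\subseteq\{1,\dots,d\}$. We write $\R^\xi$ for the space of vectors in $\R^d$ vanishing outside $\xi$, and $x(\xi)$ for the projection of $x$ onto $\R^\xi$. The network with masks $\xi^1,\dots,\xi^N$ is
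\[
g(x,\bt)=\frac1N\sum_{i\le N}c^i\s(x^\top w^i),\qquad \theta^i=(c^i,w^i)\in\R\times\R^{\xi^i}.
\]
Throughout, we assume that
\begin{itemize}
\item[{\bf(X)}] the inputs $x_1,\dots,x_n$ are iid copies of a random vector in $\R^d$ whose coordinates are independent and have symmetric densities (input condition).
\end{itemize}
The label vector $y\in\R^n$ is arbitrary and may depend on the inputs. Residual and loss are
\[
r(\bt)=\big(y_j-g(x_j,\bt)\big)_{j\le n},\qquad L(\bt)=|r(\bt)|^2/(2n).
\]
Let $j_0,j_1,\dots$ be iid uniform on $\{1,\dots,n\}$ and independent of everything else. Writing $r_k=r(\bt_k)$, SGD with step size $h$ is given by
\begin{equation}\label{eq:sgd}
\begin{aligned}
c^i_{k+1}&=c^i_k+h\,r_{k,j_k}\,\s(x_{j_k}^\top w^i_k),\\
w^i_{k+1}&=w^i_k+h\,r_{k,j_k}\,c^i_k\,\s'(x_{j_k}^\top w^i_k)\,x_{j_k}(\xi^i).
\end{aligned}
\end{equation}
We are interested in the probability, conditional on the inputs, that
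\begin{equation}\label{eq:decay}
L(\bt_k)\le e^{-\lambda hk}L(\bt_0)+\e\qquad\text{for all }k\le T/h.
\end{equation}

First, we consider the scaling of~\cite{hns}, where $h=\alpha/N$ for some $\alpha>0$ and $N\to\infty$. Under \emph{Erd\H{o}s-R\'enyi pruning}, each mask contains each coordinate independently with probability $p$. We assume that
\begin{itemize}
\item[{\bf(I)}] before pruning, the initial parameters are iid copies of a bounded random vector $(c,w)\in\R^{1+d}$, independent of the masks, with $\P(c>|w|)>0$ and $\P(c<-|w|)>0$ (sign condition).
\end{itemize}
For instance, $w$ may be deterministic, or even 0. We call the inputs \emph{learnable} if for every initial distribution satisfying {\bf(I)} there is $\lambda>0$ such that, for all $y\in\R^n$ and $T,\e>0$, the probability of \eqref{eq:decay} tends to 1 as $N\to\infty$. Below, $C_0$ is an absolute constant.

\begin{theorem}[Capacity]\label{thm:wide}
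Assume {\bf(X)} and consider Erd\H{o}s-R\'enyi pruning.
\begin{enumerate}
\item[(a)] If $0<p<1$ and $n\le\binom d2-C_0d\log d$, then the inputs are learnable with probability at least $1-1/d$.
\item[(b)] If $0<p<1$ and $n>\binom{d+1}2$, then almost surely they are not learnable.
\item[(c)] If $p=1$, then almost surely they are learnable if and only if $n\le d$.
\end{enumerate}
\end{theorem}

The failure in (b) and (c) is one of optimization. Indeed, if $\#\xi\ge2$, then the functions $w\mapsto\s(x_j^\top w)$ on $\R^\xi$ have their kinks on distinct hyperplanes. So they are linearly independent, and $n$ neurons with mask $\xi$ can represent any labels.

Next, we consider finite networks with arbitrary masks and output signs $\tau^1,\dots,\tau^N\in\{\pm1\}$. As for hypergraphs, a family of masks is called \emph{linear} if each member has at least two elements and any two members share at most one. Let $M$ be the largest integer such that, for every $\omega\in\{\pm1\}^d$, there are $M$ neurons with $\tau^i=\omega_{\min\xi^i}$ whose masks form a linear family. In particular, if every mask in the network occurs with both signs, then $M$ is the size of the largest linear family of its masks.

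\begin{theorem}[Finite width]\label{thm:finite}
Assume {\bf(X)}. With probability at least $1-1/d$, the following holds simultaneously for all networks with $n\le M-C_0d\log d$ and all labels.
\begin{enumerate}
\item[(a)] Every local minimum of $L$ with $\tau^ic^i>0$ for all $i$ has zero loss.
\item[(b)] For every $\bt_0$ with $\tau^ic_0^i>|w_0^i|$ for all $i$, and all $T,\e>0$, the probability of \eqref{eq:decay} tends to 1 as $h\to0$. Here, $\lambda=\lambda_0\min_i\big((c_0^i)^2-|w^i_0|^2\big)$, and $\lambda_0>0$ depends neither on $y$ nor on $\bt_0$.
\end{enumerate}
Conversely, if $n>\min\{\sum_i\#\xi^i,\binom{d+1}2\}$, then almost surely {\rm(a)} fails for some labels.
\end{theorem}

The rates are obtained by compactness, and we make no claim about their size in terms of $d$. Our activation is not among the smooth bounded ones treated in~\cite{hns}, and the proofs do not use the limit equation derived there. Both the leak and the absence of biases are needed. For $\beta=0$, all neurons can be switched off on one sample, and with biases all neurons can be made affine on the data, as in~\cite{yun}.

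\section{Networks of bounded mean degree}\label{sec:ex}
We illustrate Theorem~\ref{thm:finite} for Erd\H{o}s-R\'enyi pruning with $p=\kappa/d$, where $2\le\kappa\le d$, and independent uniform signs. The quantities $N$, $n$ and $\kappa$ may depend on $d$.

\begin{corollary}\label{cor:er}
Let $N'=\min\{N,\lfloor d^2/(64\kappa^4)\rfloor\}$. If $1\le n\le N'/32-C_0d\log d$, then assertions {\rm(a)} and {\rm(b)} of Theorem~\ref{thm:finite} hold with probability tending to 1 as $d\to\infty$.
\end{corollary}
\begin{proof}
Fix $\omega$ and inspect the first $N'$ neurons in turn. Keep neuron $i$ if $2\le\#\xi^i\le4\kappa$, if $\xi^i$ shares at most one element with each mask kept so far, and if $\tau^i=\omega_{\min\xi^i}$. We have $\P(\#\xi^i\ge2)\ge1/2$ and $\P(\#\xi^i>4\kappa)\le1/4$. Given the past, the second requirement fails with probability at most $8\kappa^2N'p^2\le1/8$. Hence, the neuron is kept with conditional probability at least $1/16$. By the Chernoff bound and a union bound over $\omega$, we get $\P(M<N'/32)\le2^de^{-N'/128}\to0$.
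\end{proof}

For fixed $\kappa$ and $N\gg d\log d$, the threshold is therefore of order $\min\{N,d^2\}$. Thus, for $d\log d\ll N\le d^2$, it is of the order of the total number of weights.

\section{Outline of proof}\label{sec:outline}
By {\bf(X)}, the entries $x_{j\ell}$ of the inputs are almost surely algebraically independent over $\Q(\beta)$, which we assume henceforth. In particular, every square submatrix of $(x_{j\ell})$ is invertible. A \emph{slope vector} of $w\in\R^d$ is a vector $s\in\R^n$ with $s_j\in\partial\s(x_j^\top w)$ for all $j$. For $r\in\R^n$, put
\[
\psi_r(w)=\frac1n\sum_{j\le n}r_j\s(x_j^\top w),\qquad G_\xi(r,s)=\frac1n\sum_{j\le n}r_js_jx_j(\xi).
\]
We say that $\xi$ is \emph{blind} to $r$ if $G_\xi(r,s)=0$ for some slope vector $s$ of some $w\in\R^\xi\setminus\{0\}$. The main step is to show that one residual cannot be hidden from too many masks.

\begin{proposition}[Blind masks]\label{prop:blind}
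Let $n\le d^2$. With probability at least $1-1/d$, for every $r\ne0$, every linear family of masks blind to $r$ has fewer than $\#\{j:r_j\ne0\}+C_0d\log d$ members.
\end{proposition}

To measure the progress made by a single neuron, we put $\gamma_\emptyset=0$ and otherwise
\[
\gamma_\xi(r)=\min\Big\{\min_s|G_\xi(r,s)|,\ \max_{w\in\R^\xi,\,|w|\le1}\psi_r(w)\Big\},
\]
where $s$ runs through the slope vectors of all nonzero elements of $\R^\xi$. These form a finite union of closed boxes. Hence, $\gamma_\xi$ is nonnegative, Lipschitz continuous and positively homogeneous. Let
\[
\lambda(\bt)=\min_{|r|^2=2n}\frac1N\sum_{i\le N}\big((c^i)^2-|w^i|^2\big)_+\,\gamma_{\xi^i}\big(\sgn(c^i)r\big)^2.
\]

\begin{proposition}[Descent]\label{prop:descent}
Let $R,T,\e>0$. As $h\to0$, the probability of \eqref{eq:decay} with $\lambda=\lambda(\bt_0)$ tends to 1, uniformly over all $N$, all masks, and all $y$ and $\bt_0$ with $|y|\le R$ and $\max_i|\theta^i_0|\le R$.
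\end{proposition}

Finally, for a family $\CC$ of masks, let $E_\CC\subseteq\R^n$ be the span of the vectors $(\s'(x_{j,\min\xi})x_{j\ell})_{j\le n}$ with $\ell\in\xi\in\CC$.

\begin{proposition}[Traps]\label{prop:traps}
Suppose that all masks belong to $\CC$ and that $y'\ne0$ is orthogonal to $E_\CC$.
\begin{enumerate}
\item[(a)] For any signs, there are labels for which $L$ has a local minimum with positive loss and $\tau^ic^i>|w^i|$ for all $i$.
\item[(b)] For $y=y'$, $h=\alpha/N$ and some absolutely continuous initial distribution satisfying {\bf(I)}, we have $\max_{k\le T/h}|r_k-y|\to0$ in probability as $N\to\infty$, for every $T>0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Given $r\ne0$, choose $\omega\in\{\pm1\}^d$ such that $\omega_\ell\psi_r(e_\ell)\ge0$ for each standard basis vector $e_\ell$. We claim that for every nonempty $\xi$,
\begin{equation}\label{eq:imp}
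\gamma_\xi(\omega_{\min\xi}\,r)=0\quad\Longrightarrow\quad\xi\text{ is blind to }r.
\end{equation}
This is clear if the first term in the definition of $\gamma_\xi$ vanishes. If the second one does, then $e_\ell$ with $\ell=\min\xi$ maximizes $\omega_\ell\psi_r$ on $\R^\xi$. Since no $x_{j\ell}$ vanishes, $\psi_r$ is differentiable at $e_\ell$. Its gradient along $\R^\xi$ is then 0, which proves \eqref{eq:imp}.

As $M\le\binom d2$, we may assume that $n\le d^2$. On the event of Proposition~\ref{prop:blind}, the definition of $M$ and \eqref{eq:imp} give
\begin{equation}\label{eq:pos}
\frac1N\sum_{i\le N}\gamma_{\xi^i}(\tau^ir)^2>0\qquad\text{for all }r\ne0.
\end{equation}
Let $\lambda_0$ be the minimum of the left-hand side over $|r|^2=2n$. Then, (b) follows from Proposition~\ref{prop:descent}.

For (a), let $r$ be the residual at the local minimum. The one-sided directional derivatives of $\psi_{\tau^ir}$ at $w^i$ along $\R^{\xi^i}$ are all nonpositive. If $w^i=0$, this means that $\psi_{\tau^ir}\le0$ on $\R^{\xi^i}$. If $w^i\ne0$, consider the compact convex set of all $G_{\xi^i}(\tau^ir,s)$, where $s$ is a slope vector of $w^i$. The derivative in direction $v$ is the scalar product of $v$ with some element of this set. By the separation theorem, the set therefore contains 0. In both cases $\gamma_{\xi^i}(\tau^ir)=0$, so that $r=0$ by \eqref{eq:pos}.

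The converse follows from Proposition~\ref{prop:traps}(a), because for $\CC=\{\xi^1,\dots,\xi^N\}$ we have $\dim E_\CC\le\min\{\sum_i\#\xi^i,\binom{d+1}2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $\CC$ be the family of masks of positive probability. In case (a), it contains the linear family of all $\binom d2$ pairs. So, on the event of Proposition~\ref{prop:blind}, for each $r\ne0$ some nonempty $\xi\in\CC$ is not blind to $r$. The same holds if $p=1$ and $n\le d$, since the inputs are then linearly independent. By \eqref{eq:imp}, the function $\sum_{\xi\in\CC}\sum_{\tau=\pm1}\gamma_\xi(\tau r)^2$ has a positive minimum over $|r|^2=2n$. Moreover, by {\bf(I)} and the law of large numbers, the total coefficient of each $\gamma_\xi(\tau r)^2$ in $\lambda(\bt_0)$ tends to a positive constant. Hence, there is a deterministic $\lambda>0$ with $\P(\lambda(\bt_0)\ge\lambda)\to1$, and Proposition~\ref{prop:descent} shows that the inputs are learnable. The negative assertions follow from Proposition~\ref{prop:traps}(b), since $\dim E_\CC\le\binom{d+1}2$ in general and $\dim E_\CC\le d$ for $p=1$.
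\end{proof}

\section{Blind masks}\label{sec:blind}
In this section, we prove Proposition~\ref{prop:blind}. Let $r\ne0$ have support $J$. Consider masks $\xi^1,\dots,\xi^m$ blind to $r$, with nonzero $w^i\in\R^{\xi^i}$ and slope vectors $s^i$ of $w^i$ such that $G_{\xi^i}(r,s^i)=0$. We call this sequence a \emph{chain} if for each $i$ there is $\ell\in\xi^i$ with $s^i|_J\notin U^{i-1}_\ell$, where
\[
U_\ell^{i}=\operatorname{span}\{s^b|_J:\ b\le i,\ \ell\in\xi^b\}\subseteq\R^J.
\]
We first bound the length of chains. As in~\cite{soudry,karhadkar}, we use that the inputs are generic. The additional difficulty is that the entries of $s^i$ on the set
\[
Z^i=\{j\le n:\ x_j^\top w^i=0\}
\]
are free real parameters. Note that $\#Z^i\le\#\xi^i-1$.

\begin{lemma}[Length of chains]\label{lem:chain}
Every chain has fewer than $\#J$ members.
\end{lemma}
\begin{proof}
We repeatedly use the following fact. If a vector lies in an $a$-dimensional affine space defined by linear equations over a field $F\subseteq\R$, then adjoining its entries to $F$ raises the transcendence degree by at most $a$.

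Let $F_i$ be the field generated over $\Q(\beta)$ by the entries of $s^1|_J,\dots,s^i|_J$. Put $I^i=\{\ell\in\xi^i:s^i|_J\in U_\ell^{i-1}\}$ and $\nu_i=\#\xi^i-\#I^i\ge1$, so that $\sum_\ell\dim U_\ell^m=\sum_i\nu_i$. By blindness,
\begin{equation}\label{eq:orth}
\sum_{j\in J}v_jr_jx_{j\ell}=0\qquad\text{for all }\ell\le d\text{ and }v\in U_\ell^m.
\end{equation}
Consider the vectors in $\R^J$ that belong to $U_\ell^{i-1}$ for all $\ell\in I^i$ and agree with $s^i$ outside $Z^i$. They form an affine space which contains $s^i|_J$. It is defined over $F_{i-1}$, because $s^i_j\in\{\beta,1\}$ outside $Z^i$. The difference of two such vectors is supported on $Z^i\cap J$ and satisfies \eqref{eq:orth} for all $\ell\in I^i$. The matrix $(r_jx_{j\ell})_{j\in Z^i\cap J,\,\ell\in I^i}$ has full rank, so the dimension of the affine space is at most $(\#Z^i-\#I^i)_+\le\nu_i-1$. Thus, passing from $F_{i-1}$ to $F_i$ raises the transcendence degree by at most $\nu_i-1$.

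Normalize one entry of $r$ to be 1. Then, $F_m(r)$ has transcendence degree at most $\sum_i\nu_i-m+\#J-1$ over $\Q(\beta)$. By \eqref{eq:orth}, each column $(x_{j\ell})_{j\in J}$ lies in a subspace of codimension $\dim U_\ell^m$ defined over $F_m(r)$. Adjoining these $d\,\#J$ algebraically independent numbers, we arrive at
\[
d\,\#J\le\Big(\sum_i\nu_i-m+\#J-1\Big)+\Big(d\,\#J-\sum_i\nu_i\Big).\qedhere
\]
\end{proof}

It remains to show that most members of a linear family can be arranged in a chain. We begin with two normalizations. First, blindness is not affected by rescaling the coordinates of the inputs, so we may assume that $\P(|x_{j\ell}|\le1)=1/2$. For a set $J$ of samples, we put $J_\ell=\{j\in J:|x_{j\ell}|\le1\}$.

Second, call a nonzero $w\in[-1,1]^\xi$ a \emph{corner} of $\xi$ if it is the only solution in $\R^\xi$ of those equations $x_j^\top w=0$ and $w_\ell=\pm1$ that it satisfies. A corner has an entry of modulus 1, and the first such coordinate is called its \emph{root}. The vectors in $\R^\xi$ having a given slope vector form a polyhedral cone. If this cone is not $\{0\}$, then its intersection with $[-1,1]^\xi$ has a nonzero vertex, which is a corner. Hence, in the definition of blindness we may take $w$ to be a corner.

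Put $D=\lceil120\log d\rceil$. The proof of the next lemma combines sample compression~\cite{lw} with Odlyzko's observation that a random sign vector rarely lies in a subspace of large codimension~\cite{odlyzko}.

\begin{lemma}[Independence of slope vectors]\label{lem:indep}
Let $n\le d^2$. With probability at least $1-1/d$, both of the following hold.
\begin{enumerate}
\item[(a)] For every $J$ with $\#J\ge D$, fewer than $D$ coordinates $\ell$ satisfy $\#J_\ell<\#J/4$.
\item[(b)] Let $\xi^1,\dots,\xi^m$, $m\ge D$, be any linear family of masks containing a common coordinate $\ell$, and put $\Lambda=\sum_i\#\xi^i$. Let $s^i$ be a slope vector of a corner $w^i$ of $\xi^i$, where $\ell$ is not the root of any of $w^1,\dots,w^D$. Then, for every $J$ with $\#J_\ell\ge3\Lambda$, at least one of $s^1|_J,\dots,s^D|_J$ is not in the span of $s^{D+1}|_J,\dots,s^m|_J$.
\end{enumerate}
\end{lemma}
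\begin{proof}
By Hoeffding's inequality and the independence of the coordinates, (a) fails with probability at most $\sum_{a\ge D}n^ad^De^{-aD/8}\le\sum_{a\ge D}d^{-12a}\le d^{-2}$.

Suppose that (b) fails. Put $Z=\bigcup_iZ^i$, so that $\#Z\le\Lambda$, and let $S_j=(\s'(x_j^\top w^i))_{i\le m}$. Let $V$ be the span of the $S_j$ with $j\in J_\ell\setminus Z$. In $V$, the first $D$ entries of a vector are determined by the remaining ones. Choose $H_0\subseteq J_\ell\setminus Z$ with $\#H_0\le m\le\Lambda$ such that $\{S_j\}_{j\in H_0}$ spans $V$, and choose a set $H_1\subseteq J_\ell\setminus(Z\cup H_0)$ of size $\Lambda$.

We record $\ell$, the masks, the positions and signs of the entries $\pm1$ of each $w^i$, and the sets $Z^i$, $H_0$ and $H_1$. Given $\Lambda$, there are at most $d\,2^\Lambda$ choices for $\ell$ and the sizes of the masks, and then at most $(3d)^\Lambda$ for the masks with their marked entries. The number of records is thus at most
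\[
d\,2^\Lambda\,(3d)^\Lambda\,(n+1)^{2\Lambda}\,n^\Lambda\le d^{12\Lambda}.
\]

Fix a record and condition on the inputs indexed by $Z\cup H_0$. This determines the $w^i$ and $V$, and we may assume that they have the stated properties. The inputs indexed by $H_1$ are still independent. For $j\in H_1$, condition further on $x_{j\ell}$, assuming $|x_{j\ell}|\le1$, and on the entries of $x_j$ in $\xi^{D+1},\dots,\xi^m$. Then, $S_j\in V$ prescribes the first $D$ entries of $S_j$. These are independent, since the sets $\xi^i\setminus\{\ell\}$ are disjoint.

Each of them takes either of the values $\beta$ and 1 with probability at least $1/8$. Indeed, the root contributes more than 1 to $x_j^\top w^i$ with probability $1/4$, the coordinate $\ell$ contributes at least $-1$, and the remaining sum is nonnegative with probability at least $1/2$. The same holds with reversed signs. Hence, (b) fails with probability at most $\sum_{\Lambda\ge1}d^{12\Lambda}(7/8)^{D\Lambda}\le\sum_{\Lambda\ge1}d^{-3\Lambda}\le d^{-2}$.
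\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
We work on the event of Lemma~\ref{lem:indep}. Let $r\ne0$ have support $J$, and take a linear family of blind masks, each with a corner and a slope vector witnessing its blindness. Go through the masks in order of nondecreasing size. Accept a mask if it extends the chain of those accepted before, and reject it otherwise. By Lemma~\ref{lem:chain}, fewer than $\#J$ masks are accepted. If $\xi$ is rejected, then for \emph{every} $\ell\in\xi$ its slope vector lies, on $J$, in the span of the slope vectors of the earlier accepted masks containing $\ell$. As $\beta>0$, there is at least one such mask.

For $q\in\{2,4,8,\dots\}$, we say that $\xi$ has \emph{order} $q$ if $q/2<\#\xi\le q$. Let $\Lambda_q(\ell)$ be the total size of the accepted masks that contain $\ell$ and have at most $q$ elements, and put
\[
B_q=\big\{\ell:\ \Lambda_q(\ell)>0,\ \#J_\ell<3(\Lambda_q(\ell)+Dq)\big\}.
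\]
We claim that
\begin{equation}\label{eq:bad}
\#B_q\le24Dq^2.
\end{equation}
If $\#J\le24Dq$, this holds because $\Lambda_q(\ell)>0$ for at most $q\,\#J$ coordinates. Otherwise, by Lemma~\ref{lem:indep}(a), all but at most $D$ elements of $B_q$ satisfy $3\Lambda_q(\ell)>\#J/4-3Dq>\#J/8$. Since $\sum_\ell\Lambda_q(\ell)\le q^2\#J$, we get $\#B_q\le D+24q^2$, which implies \eqref{eq:bad}.

If a rejected mask of order $q$ has an element $\ell\notin B_q$ other than its root, then we assign it to one such $\ell$. Suppose that $D$ masks are assigned to the same $\ell$, and let $q$ be the largest of their orders. Then, $\#J_\ell\ge3(\Lambda_q(\ell)+Dq)$. Together with the accepted masks counted in $\Lambda_q(\ell)$, these $D$ masks contradict Lemma~\ref{lem:indep}(b). Thus, at most $Dd$ masks are assigned.

Each remaining rejected mask of order $q$ is contained in $B_q$, except possibly for its root. For $q=2$, there are at most $d\,\#B_2\le96Dd$ of them. For $q\ge4$, each contains at least $\binom{q/2}2\ge q^2/16$ pairs of elements of $B_q$, and no pair lies in two masks. By \eqref{eq:bad}, their total number is at most
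\[
\sum_q8(\#B_q/q)^2\le8\sum_q\min\{24Dq,d/q\}^2\le512Dd,
\]
since the terms of the last sum are at most $24Dd$ and form two geometric progressions of ratio $1/4$. Altogether, at most $609Dd$ masks are rejected.
\end{proof}

\section{Descent}\label{sec:descent}
In this section, we prove Proposition~\ref{prop:descent}. For small steps, SGD follows a subgradient flow, along which a chain rule holds~\cite{davis}. This is not sufficient here, since such a flow may rest at $w^i=0$ even if there is a direction of descent. We therefore follow a single neuron on the scale of the step size, and show that the sampling of the data drives it away from 0.

Fix a nonempty mask $\xi$. Until the end of the proof of Lemma~\ref{lem:block}, we abbreviate $x_j(\xi)$ by $x_j$ and $\gamma_\xi$ by $\gamma$. For $u\in\R^n$ and $0<\delta\le1$, a \emph{$(u,\delta)$-walk} is a process
\[
z_{k+1}=z_k+u_{k,j_k}\s'(x_{j_k}^\top z_k)x_{j_k},
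\]
where $z_0\in\R^\xi$ is deterministic and $u_k\in\R^n$ is a function of $j_0,\dots,j_{k-1}$ with $|u_k-u|\le\delta$. Conditional on its past, such a walk continues as a $(u,\delta)$-walk.

\begin{lemma}[Drift away from the origin]\label{lem:fluid}
For all $u\in\R^n$ and $\eta>0$ there is $K_0\ge1$ such that every $(u,1/K_0)$-walk satisfies
\[
\E[\psi_u(z_{K_0})-\psi_u(z_0)]\ge K_0\big(\gamma(u)^2\,\mathbf 1\{|z_0|\ge K_0^2\}-\eta\big).
\]
\end{lemma}
\begin{proof}
For each $K$, let $z^K$ be any $(u,1/K)$-walk, all driven by the same indices. By Fatou's lemma, it suffices to show that almost surely the bounded sequence
\begin{equation}\label{eq:seq}
K^{-1}\big(\psi_u(z_K^K)-\psi_u(z^K_0)\big)-\gamma(u)^2\,\mathbf 1\{|z^K_0|\ge K^2\}
\end{equation}
has no negative accumulation point. Fix a realization in which each index has asymptotic frequency $1/n$. Then, the functions $a_j^K(t)=n\mathbf 1\{j_{\lfloor Kt\rfloor}=j\}$ converge weakly to 1 in $L^2[0,1]$. Every subsequence has a further subsequence along which the indicator in \eqref{eq:seq} is constant, $x_j^\top z_0^K/K\to b_j\in[-\infty,\infty]$, and $a_j^K(t)\s'(x_j^\top z^K_{\lfloor Kt\rfloor})$ converges weakly to some $s_j(t)\in[\beta,1]$, for all $j$. Consequently, $(z^K_{\lfloor Kt\rfloor}-z_0^K)/K$ converges uniformly to the Lipschitz function $v$ with $v(0)=0$ and $\dot v(t)=G_\xi(u,s(t))$.

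Almost everywhere on the set where $b_j+x_j^\top v\ne0$, we have $s_j=\s'(b_j+x_j^\top v)$, with the obvious meaning for infinite $b_j$. Almost everywhere on its complement, we have $x_j^\top\dot v=0$. By the homogeneity of $\s$, it follows that
\[
K^{-1}\big(\psi_u(z_K^K)-\psi_u(z^K_0)\big)\to\frac1n\sum_{j\le n}u_j\int_0^1s_jx_j^\top\dot v\,\mathrm dt=\int_0^1|\dot v|^2\,\mathrm dt.
\]
This settles the case in which the indicator is 0. Otherwise, we may assume that $z_0^K/|z_0^K|$ converges to a unit vector $w$. If $x_j^\top w\ne0$, then $b_j$ is infinite and of the same sign. Thus, for almost all $t$, the vector $s(t)$ is a slope vector of $w$, and $|\dot v(t)|\ge\gamma(u)$.
\end{proof}

\begin{lemma}[Drift from every starting point]\label{lem:block}
For all $R,\eta>0$ there is $\delta>0$ such that, for all sufficiently large $K$, all $|u|\le R$ and all $(u,\delta)$-walks,
\[
\E[\psi_u(z_K)-\psi_u(z_0)]\ge K(\gamma(u)^2-\eta).
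\]
\end{lemma}
\begin{proof}
If $|u'-u|\le\delta/2$, then a $(u',\delta/2)$-walk is a $(u,\delta)$-walk, and replacing $u$ by $u'$ changes both sides by $O(K\delta)$. By compactness, it therefore suffices to treat a fixed $u$. If $\gamma(u)=0$, we sum the bound of Lemma~\ref{lem:fluid}, applied with $\eta/2$, over consecutive blocks. So let $\gamma(u)>0$, assume that $\eta<\gamma(u)^2$, and take $K_0$ from Lemma~\ref{lem:fluid} for $\eta/2$. Call $k$ a \emph{visit} if it is a multiple of $K_0$ and $|z_k|<K_0^2$. It suffices to bound the expected number of visits, uniformly over all $(u,\delta)$-walks for some $\delta\le1/K_0$. Indeed, summing over blocks then gives the lower bound $K(\gamma(u)^2-\eta/2)-O(1)$.

First, suppose that some $v\ne0$ in $\R^\xi$ satisfies $u_jx_j^\top v\ge0$ for all $j$. We may assume that one of these inequalities is strict. For if none is, then there are fewer than $\#\xi$ vectors $x_j$ with $u_j\ne0$. They are thus linearly independent, and since $u\ne0$ we can choose another $v$. For small $\delta$, the process $v^\top z_k$ now has bounded increments, with conditional means at least $\frac\beta{2n}\sum_ju_jx_j^\top v>0$. By Azuma's inequality, the probability of a visit $k$ steps after the first one is exponentially small in $k$, as required.

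If there is no such $v$, then $\max_ju_jx_j^\top v$ is bounded away from 0 on the unit sphere of $\R^\xi$. Given a target $z^*\in\R^\xi$, consider the event that in each step the sampled index is the first maximizer of $u_jx_j^\top(z^*-z_k)$. On this event, for small $\delta$,
\[
|z^*-z_{k+1}|^2\le|z^*-z_k|^2-2a|z^*-z_k|+C^2,
\]
where $C$ bounds the length of the steps and $a>0$ does not depend on $z^*$. Thus, the walk approaches $z^*$ at a linear speed and then stays within distance $C+C^2/a$ of it. Let $A=\max_{|z|\le K_0^2}\psi_u(z)$. Since $\gamma(u)>0$, the function $\psi_u$ is unbounded above on $\R^\xi$, so we can choose $z^*$ such that $\psi_u\ge A+1$ within this distance of $z^*$. Hence, there is a multiple $K_1$ of $K_0$ such that, $K_1$ steps after any visit, $\psi_u\ge A+1$ with conditional probability at least $n^{-K_1}$.

Until the next visit, the process $\psi_u(z_{mK_0})$ has bounded increments and, by Lemma~\ref{lem:fluid}, a uniformly positive drift. So $\exp(-b\psi_u(z_{mK_0}))$ is a supermartingale until then, for some $b>0$, and the walk returns with probability at most $e^{-b}$. Therefore, the number of visits has a geometric tail.
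\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
We may assume that $\e<1$. The constants below do not depend on $N$, the masks, $y$ or $\bt_0$. Note that $L(\bt_0)$ and $\lambda=\lambda(\bt_0)$ are bounded. Consider the times $k\le(T+1)/h$ before the loss first exceeds $L(\bt_0)+2$. For these, \eqref{eq:sgd} gives $|\theta_{k+1}^i|\le(1+Ch)|\theta_k^i|$. So all parameters remain bounded, and each step changes them, the residual and the loss by $O(h)$.

Since $\s(s)=s\s'(s)$, the quantity $(c^i)^2-|w^i|^2$ changes by $O(h^2)$ per step, hence by $O(h)$ in total. This is the well-known balance property, see~\cite{du}. In particular, if the quantity is initially at least $\sqrt h$ and $h$ is small, then $|c^i_k|\ge h^{1/4}/2$, so that $c^i$ keeps its sign. By homogeneity, we obtain
\begin{equation}\label{eq:pl}
\frac1N\sum_{i\le N}\gamma_{\xi^i}(c_k^ir_k)^2\ge\lambda L(\bt_k)-O(\sqrt h).
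\end{equation}

Fix $\eta>0$, and choose $\delta$ and $K$ such that Lemma~\ref{lem:block} applies to all nonempty masks and all possible values of $c_k^ir_k$. From now on, constants may depend on $K$. Let $k\le T/h$ be a time as above with $L(\bt_k)\le L(\bt_0)+1$. Put $r=r_k$, $u^i=c_k^ir$ and $z^i_m=w^i_{k+m}/h$. Expanding the square in $L$, we get
\[
L(\bt_k)-L(\bt_{k+K})=\frac1N\sum_{i\le N}\Big((c^i_{k+K}-c^i_k)\psi_r(w_k^i)+h\big(\psi_{u^i}(z^i_K)-\psi_{u^i}(z^i_0)\big)\Big)+O(h^2).
\]
Given the past, the first term in the sum has mean $Kh\psi_r(w_k^i)^2+O(h^2)\ge-O(h^2)$. Moreover, as $\s'$ is invariant under scaling, the first $K$ steps of $z^i$ are those of a $(u^i,\delta)$-walk if $h$ is small. Hence, by Lemma~\ref{lem:block} and \eqref{eq:pl}, for small $h$,
\[
\E[L(\bt_{k+K})\mid j_0,\dots,j_{k-1}]\le(1-\lambda Kh)L(\bt_k)+2\eta Kh.
\]

We apply this along the multiples of $K$, and stop as soon as $k>T/h$ or $L(\bt_k)>L(\bt_0)+1$. The deviations of $L(\bt_{k+K})$ from its conditional mean form $O(1/h)$ martingale differences of size $O(h)$. By Doob's inequality, all their partial sums have modulus at most $\eta$ with probability $1-O(h/\eta^2)$. On this event, iteration and summation by parts give
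\[
L(\bt_k)\le e^{-\lambda hk}L(\bt_0)+2\eta(T+1)+2\eta
\]
for all multiples $k$ of $K$ up to and including the stopping time. For $\eta=\e/(4T+8)$, we therefore do not stop before $T/h$. As the loss changes by $O(h)$ within a block, \eqref{eq:decay} follows.
\end{proof}

\section{Traps}\label{sec:traps}
Finally, we show that the neurons can still collapse onto $d$ directions, each neuron following the first coordinate of its mask.

\begin{proof}[Proof of Proposition~\ref{prop:traps}]
Let $w^*=(\delta,\delta^2,\dots,\delta^d)$. Since no $x_{j\ell}$ vanishes, we can choose $\delta>0$ and then $\rho>0$ so small that $|w-w^*|\le2\rho$ implies $|w|<1$ and
\[
\sgn\big(x_j^\top w(\xi)\big)=\sgn(x_{j,\min\xi})\qquad\text{for all $j\le n$ and }\xi\ne\emptyset.
\]
For such $w$ and $\ell\in\xi\in\CC$, it follows that
\begin{equation}\label{eq:inE}
\big(\s'(x_j^\top w(\xi))x_{j\ell}\big)_{j\le n}\in E_\CC\qquad\text{and}\qquad\big(\s(x_j^\top w(\xi))\big)_{j\le n}\in E_\CC.
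\end{equation}

For (a), let $\bt^*$ consist of the parameters $(\tau^i,w^*(\xi^i))$, and put $y_j=g(x_j,\bt^*)+y_j'$. Near $\bt^*$, the residual lies in $y'+E_\CC$. Hence, $L\ge|y'|^2/(2n)=L(\bt^*)>0$ in a neighborhood of $\bt^*$.

For (b), let $c$ be uniform on $[-2,2]$ and, independently, let $w$ be uniform on the ball of radius $\rho$ around $w^*$. Then, {\bf(I)} holds, and $r_0\to y$ by the law of large numbers. Put $\Delta_k=\max_i|\theta_k^i-\theta_0^i|$, and stop the process when $\Delta_k>\rho$. The conditional mean of the increments in \eqref{eq:sgd} is linear in $r_k$, and by \eqref{eq:inE} it does not change if $r_k$ is replaced by $r_k-y$. Its norm is therefore at most $Ch(|r_0-y|+\Delta_k)$. The martingale part of each $\theta^i$ has $O(N)$ increments of size $O(1/N)$. By Azuma's maximal inequality and a union bound, these martingales tend to 0 in probability, uniformly over $i\le N$ and $k\le T/h$. Now, Gr\"onwall's lemma shows that $\max_{k\le T/h}\Delta_k\to0$ in probability, which implies the assertion.
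\end{proof}

\end{document}
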